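# Exact Uniform Speed of Dual Descent Methods on Convex Functions

Claude

*Autonomous unpublished manuscript*

**Abstract** We determine how fast the dual descent method of Bento, Cruz Neto, Soubeyran and Sousa Júnior reduces a convex lower semicontinuous function that has a minimizer. The estimates may depend on the initial gap and on the initial distance to the minimizer, but not on the dimension or on Kurdyka–Łojasiewicz data. Let $a,b$ be the constants of the method, let the quasi-distance lie between $\beta_1$ and $\beta_2$ times the Euclidean distance, and let the step parameters stay in a compact subset of $]0,+\infty[$. If $\kappa=\beta_1\sqrt{ab}<1$, the worst-case gap after $k$ steps is of exact order $k^{-\kappa}$. The primal descent method with matching constants has the same order. For the exact proximal method with a quasi-distance and $\beta_1<\beta_2$, the exact exponent is $\beta_1/\beta_2$. For each $k$, the lower bounds are attained by a weighted $\ell^1$ norm in $O(\log^{3/2}k)$ variables. When $\beta_2>3\beta_1$, asymmetric norms give the proximal method a strictly smaller worst-case exponent than norms do.

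**Keywords** Dual descent · Quasi-distance · Proximal method · Worst-case rate · Lower bound

**Mathematics Subject Classification** 90C25 · 90C60 · 65K05

## 1 Introduction

An agent who reduces a tension by successive worthwhile changes wants to know how much of it will remain after a given number of periods. With this motivation, Bento, Cruz Neto, Soubeyran and Sousa Júnior [1] extended the descent conditions of Alaa and Pierre [2] to a quasi-distance $q$ with $\beta_1\|x-y\|\le q(x,y)\le\beta_2\|x-y\|$. In their dual descent method, the decrease of the objective $f$ dominates the squared cost of the step, with a constant $a$, and the squared norm of a subgradient, with a constant $b$. The method covers the primal conditions of Attouch, Bolte and Svaiter [3] and the proximal method of Moreno, Oliveira and Soubeyran [4].

The rates in [1, Theorem 3.3] depend on the Kurdyka–Łojasiewicz data of $f$ and hold after an unspecified number of steps. For convex $f$ one may hope for a uniform estimate. Indeed, Güler [5] proved that the Euclidean proximal method with parameters $\lambda_j$ satisfies
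$$f(x^k)-f(x^*)\le \frac{\|x^0-x^*\|^2}{2L(k)},\qquad L(k):=\sum_{j<k}\lambda_j,$$
for every minimizer $x^*$, in every dimension.

We show exactly how far the rates of [1] can be improved in this direction. For convex functions with a minimizer and bounded parameters $\lambda_k$, the best dimension-free estimate in terms of the initial gap and distance decays like $L(k)^{-\kappa}$, where
$$\kappa=\beta_1\sqrt{ab}\quad\text{for dual descent},\qquad \kappa=\beta_1/\beta_2\quad\text{for the exact proximal method},$$
provided that $\kappa<1$. Thus the constants of the model determine the exponent, and Güler's order is unattainable for all such constants. The reason is that the iterates can drift away from the minimizer while $f$ decreases. We also find the exact order of this drift for dual descent, namely $L(k)^{(1-\kappa)/2}$.

The closest earlier work falls into four groups.

(i) Rates for abstract descent sequences were refined by Frankel, Garrigos and Peypouquet [6] and by Bento, Mordukhovich, Mota and Nesterov [7]. Bolte, Nguyen, Peypouquet and Suter [8] obtained nonasymptotic bounds for convex functions. All these estimates involve a desingularizing function or an error bound.

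(ii) For non-Euclidean methods, $O(1/k)$ estimates usually involve the radius of the initial level set. Without such a radius, Richtárik and Qian [9] obtain an $O(k^{-1/3})$ upper bound for a normalized gradient method in a general norm. They note that this does not rule out $O(1/k)$.

(iii) For gradient descent with relative errors, Vernimmen and Glineur [10] bound the gradient norm by the initial gap. For proximal steps, Rockafellar [11] requires summable relative tolerances, while Solodov and Svaiter [12] allow a fixed tolerance by adding a correction step. Our results give the exact exponent $\sqrt{1-\delta^2}$ for a fixed tolerance $\delta\in\,]0,1[$ without correction.

(iv) In greedy approximation, a tolerance parameter is known to enter the exponent; see Temlyakov [13]. Lower bounds are due to Livshitz and Temlyakov [14], and Klusowski and Siegel [15] found the sharp exponent of matching pursuit. These results concern a quadratic objective and a symmetric dictionary. Our construction shares two devices with theirs: each stage uses a new coordinate, and the geometry is built from the directions of the trajectory.

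To our knowledge, both the upper and the lower bounds with the exponents above are new.

Section 2 recalls the Moreau envelope. Section 3 contains the upper bound and the extremal construction. Section 4 treats asymmetric costs, and Sect. 5 compares the speeds of the methods. Section 6 concludes.

## 2 Preliminaries on Convex Analysis

Throughout, $f:\mathbb R^n\to\mathbb R\cup\{+\infty\}$ is proper, lower semicontinuous and convex, and it has a minimizer $x^*$. We normalize $f(x^*)=0$. The norm $\|\cdot\|$ is Euclidean, and $\partial f$ is the convex subdifferential.

**Definition 2.1** The Moreau envelope of $f$ with parameter $H>0$ is
$$F(x):=\min_y\Big\{f(y)+\frac1{2H}\|y-x\|^2\Big\}.$$

We use the following standard facts, valid in every Hilbert space [16]. The minimum is attained at a unique point $\pi(x)$, characterized by $(x-\pi(x))/H\in\partial f(\pi(x))$. The function $F$ is convex and differentiable, and $\nabla F(x)=(x-\pi(x))/H$ is $1/H$-Lipschitz. Clearly $0\le F\le f$.

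**Lemma 2.1** *For all $x,y$,*
$$f(y)\ge F(x)+\langle\nabla F(x),y-x\rangle+\frac H2\|\nabla F(x)\|^2, \tag{1}$$
$$F(y)\ge f(y)-\frac H2\|w\|^2\qquad\text{whenever } w\in\partial f(y). \tag{2}$$

*Proof* Put $u=\nabla F(x)$. In $f(y)\ge f(\pi(x))+\langle u,y-\pi(x)\rangle$, substitute $\pi(x)=x-Hu$ and $f(\pi(x))=F(x)-\frac H2\|u\|^2$. This gives (1). For (2), add $\|z-y\|^2/(2H)$ to both sides of $f(z)\ge f(y)+\langle w,z-y\rangle$ and minimize over $z$. □

## 3 Dual Descent Methods on Convex Functions

**Definition 3.1** A quasi-distance is a function $q:\mathbb R^n\times\mathbb R^n\to\mathbb R_+$ that satisfies the triangle inequality and for which $q(x,y)=q(y,x)=0$ holds exactly when $x=y$.

As in [1,4], we impose the following condition.

**Assumption 3.1** For given $0<\beta_1\le\beta_2$, one has $\beta_1\|x-y\|\le q(x,y)\le\beta_2\|x-y\|$ for all $x,y$.

Fix $x^0\in\operatorname{dom}f$ and parameters $0<\lambda_k\le\tilde\lambda$. No positive lower bound on $\lambda_k$ is needed. We write
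$$v^k:=x^{k+1}-x^k,\qquad \Delta_k:=f(x^k)-f(x^{k+1}),\qquad \Lambda_k:=1+L(k)/\tilde\lambda .$$
In the first three methods, $w^{k+1}$ is some element of $\partial f(x^{k+1})$.

**Method 3.1** (dual descent [1]) *Given $a,b>0$, require*
$$\frac a{\lambda_k}q^2(x^k,x^{k+1})\le\Delta_k,\qquad b\lambda_k\|w^{k+1}\|^2\le\Delta_k .$$

**Method 3.2** (primal descent; compare [3]) *Given $a,b'>0$, require*
$$\frac a{\lambda_k}q^2(x^k,x^{k+1})\le\Delta_k,\qquad \lambda_k\|w^{k+1}\|\le b'\,q(x^k,x^{k+1}).$$

**Method 3.3** (proximal steps with a fixed tolerance) *Given $\delta\in\,]0,1[$, require*
$$\|\lambda_kw^{k+1}+v^k\|\le\delta\|v^k\|.$$

**Method 3.4** (exact proximal method [4]) *Take*
$$x^{k+1}\in\operatorname*{argmin}_y\Big\{f(y)+\frac1{2\lambda_k}q^2(x^k,y)\Big\}.$$

To each method we attach an exponent $\kappa$ and a time scale $\nu$.

| Method | $\kappa$ | $\nu$ |
|---|---|---|
| 3.1 | $\beta_1\sqrt{ab}$ | $\sqrt{b/a}\,/\beta_1$ |
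| 3.2 | $\beta_1a/b'$ | $1/(\beta_1b')$ |
| 3.3 | $\sqrt{1-\delta^2}$ | $1/\sqrt{1-\delta^2}$ |
| 3.4 | $\beta_1/\beta_2$ | $1/(\beta_1\beta_2)$ |

Set
$$h_k:=\nu\lambda_k,\qquad H:=\nu\tilde\lambda,\qquad t_k:=H+\sum_{j<k}h_j=H\Lambda_k .$$

**Lemma 3.1** *Methods 3.1, 3.2 and 3.3 satisfy*
$$\Delta_k\ge\frac\kappa2\Big(\frac{\|v^k\|^2}{h_k}+h_k\|w^{k+1}\|^2\Big),\qquad w^{k+1}\in\partial f(x^{k+1}). \tag{3}$$
*Method 3.4 satisfies*
$$f(x^{k+1})+\frac{\kappa}{2h_k}\|v^k\|^2\le f(y)+\frac1{2\kappa h_k}\|y-x^k\|^2\qquad\text{for all }y. \tag{4}$$

*Proof* For Method 3.1 we have $\kappa/h_k=a\beta_1^2/\lambda_k$ and $\kappa h_k=b\lambda_k$, so (3) follows by averaging the two conditions. Method 3.2 is a special case of Method 3.1 with $b=a/b'^2$.

After squaring, the condition of Method 3.3 is equivalent to
$$-\langle w^{k+1},v^k\rangle\ge\frac\kappa2\Big(\frac{\|v^k\|^2}{h_k}+h_k\|w^{k+1}\|^2\Big), \tag{5}$$
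and $\Delta_k\ge-\langle w^{k+1},v^k\rangle$ by convexity.

For Method 3.4 we have $\kappa/h_k=\beta_1^2/\lambda_k$ and $1/(\kappa h_k)=\beta_2^2/\lambda_k$, so (4) follows from Assumption 3.1. □

**Remark 3.1** Condition (3) is a discrete form of De Giorgi's energy dissipation inequality [17], weakened by the factor $\kappa$. If $\kappa>1$, Method 3.1 may have no admissible step. Indeed, let $f(x)=|x|$ on $\mathbb R$ and $x^k>h_k$. The first condition gives $\Delta_k\le|v^k|\le h_k/\kappa$, so $w^{k+1}=1$. The second then requires $\Delta_k\ge\kappa h_k$, a contradiction. Hence $\kappa\le1$ is the natural range. We leave aside the endpoint $\kappa=1$.

In the rest of this section, $\kappa\in\,]0,1[$ and $\nu>0$ are arbitrary, and $\gamma:=1-\kappa$.

### 3.1 Convergence Analysis

Condition (3) bounds a subgradient at the end of a step but does not control its direction. We therefore compare each step with a gradient step on the envelope $F$ with parameter $H$. Put
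$$r_k:=f(x^k),\quad F_k:=F(x^k),\quad u^k:=\nabla F(x^k),\quad P_k:=r_k-F_k,\quad S_k:=\frac{r_k}\kappa-F_k .$$
Then $P_k\ge0$ and
$$\frac\gamma\kappa r_k\le S_k=\frac\gamma\kappa r_k+P_k\le\frac{r_k}\kappa. \tag{6}$$

**Proposition 3.1** *Suppose that (3) holds for all $k$, or that (4) holds for all $k$. Then:*

(i) $\|v^k+h_ku^k\|^2\le2h_k(S_k-S_{k+1})$;

(ii) $\sum_kh_kP_k\le2Hr_0/\kappa$.

*Proof* By convexity, $B_k:=F_{k+1}-F_k-\langle u^k,v^k\rangle\ge0$. Expanding the square shows that (i) is equivalent to
$$\frac{\|v^k\|^2}{2h_k}+\frac{h_k}2\|u^k\|^2\le\frac{\Delta_k}\kappa+B_k. \tag{7}$$

Suppose that (3) holds. Inequalities (1) and (2), with $x=x^k$ and $y=x^{k+1}$, give $B_k\ge\frac H2(\|u^k\|^2-\|w^{k+1}\|^2)$. Since $B_k\ge0$ and $h_k\le H$,
$$B_k\ge\frac{h_k}HB_k\ge\frac{h_k}2\big(\|u^k\|^2-\|w^{k+1}\|^2\big).$$
Together with (3), this proves (7). In particular, $S_k\ge S_{k+1}$.

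By (2) and (3), $h_kP_{k+1}\le\frac H2h_k\|w^{k+1}\|^2\le H\Delta_k/\kappa$. By (6), $P_k-P_{k+1}\le S_k-S_{k+1}$. Hence
$$h_kP_k\le H\big(\Delta_k/\kappa+S_k-S_{k+1}\big),$$
and summation gives (ii).

Now suppose that (4) holds. Put $\vartheta=\kappa h_k/H\le1$ and
$$y=x^k-\kappa h_ku^k=(1-\vartheta)x^k+\vartheta\pi(x^k).$$
For this $y$, the right side of (4) is at most
$$(1-\vartheta)r_k+\vartheta\Big(f(\pi(x^k))+\frac H2\|u^k\|^2\Big)=r_k-\vartheta P_k .$$
Therefore
$$\frac{\|v^k\|^2}{2h_k}+\frac{h_k}HP_k\le\frac{\Delta_k}\kappa .$$
Summation gives (ii). Finally, (1) with $x=y=x^k$ gives $P_k\ge\frac H2\|u^k\|^2$, so (7) holds. □

**Theorem 3.1** *Under the hypotheses of Proposition 3.1, for every $k\ge0$,*
$$f(x^k)\le\Big(\frac\kappa{2H}\|x^0-x^*\|^2+\frac{3}{1-\kappa}f(x^0)\Big)\Lambda_k^{-\kappa},$$
$$\|x^k-x^*\|^2\le\Big(\|x^0-x^*\|^2+\frac{6H}{\kappa(1-\kappa)}f(x^0)\Big)\Lambda_k^{1-\kappa}.$$
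*The same estimates hold for finite runs, and in any Hilbert space.*

*Proof* Put $y^k=x^k-x^*$. Inequality (1) with $y=x^*$ gives $\langle u^k,y^k\rangle\ge F_k+\frac H2\|u^k\|^2$. As $h_k\le H$,
$$\|y^k-h_ku^k\|^2\le\|y^k\|^2-2h_kF_k. \tag{8}$$

For $0<\mu<1$ and any vectors $\xi,\xi'$, we have $\mu\|\xi+\xi'\|^2\le\|\xi\|^2+\frac\mu{1-\mu}\|\xi'\|^2$. Apply this to $y^{k+1}=(y^k-h_ku^k)+(v^k+h_ku^k)$ with
$$\mu_k:=\frac{t_k+\kappa h_k}{t_{k+1}},\qquad \frac{\mu_k}{1-\mu_k}=\frac{t_k+\kappa h_k}{\gamma h_k}.$$
By (8) and Proposition 3.1(i),
$$\mu_k\|y^{k+1}\|^2\le\|y^k\|^2-2h_kF_k+\frac2\gamma(t_k+\kappa h_k)(S_k-S_{k+1}).$$
Define $E_k:=\|y^k\|^2+\frac2\gamma t_kS_k$. Since $\kappa S_k-\gamma F_k=P_k$, the last inequality reads
$$\mu_kE_{k+1}\le E_k+\frac2\gamma h_kP_k .$$

The weighted arithmetic–geometric mean inequality gives
$$t_k+\kappa h_k=\gamma t_k+\kappa t_{k+1}\ge t_k^\gamma t_{k+1}^\kappa,$$
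so $\mu_k\ge(\Lambda_k/\Lambda_{k+1})^\gamma$. Since $\Lambda_k\ge1$, we obtain
$$\Lambda_{k+1}^{-\gamma}E_{k+1}\le\Lambda_k^{-\gamma}E_k+\frac2\gamma h_kP_k .$$
Summing, and using Proposition 3.1(ii) and (6),
$$\Lambda_k^{-\gamma}E_k\le E_0+\frac{4Hr_0}{\kappa\gamma}\le\|y^0\|^2+\frac{6Hr_0}{\kappa\gamma}.$$
By (6), $E_k\ge\|y^k\|^2+(2H/\kappa)\Lambda_kr_k$. Both estimates follow. Only the first $k$ steps were used, and the dimension played no role. □

### 3.2 Lower Bounds

Equality in the splitting above requires $v^k+h_ku^k$ to point directly away from the minimizer. This suggests moving along a negative subgradient plus an outward radial term.

**Theorem 3.2** *Let $K\ge1$ and $\ell:=1+\log\Lambda_K$. There exist $n\le3\ell^{3/2}$, a function*
$$f(x)=\sum_{i=1}^n\alpha_i|x_i|,\qquad\alpha_i>0,$$
*points $x^0,\dots,x^K\in\mathbb R^n$ and subgradients $w^k\in\partial f(x^k)$ such that $f(x^0)=1$, $\|x^0\|^2=2H/\gamma$, and*
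$$\Delta_k=-\langle w^{k+1},v^k\rangle=\frac\kappa{h_k}\|v^k\|^2=\kappa h_k\|w^{k+1}\|^2,\qquad0\le k<K, \tag{9}$$
$$f(x^k)\ge\frac14\Lambda_k^{-\kappa},\qquad\|x^k\|^2\ge\frac18\|x^0\|^2\Lambda_k^{1-\kappa},\qquad0\le k\le K. \tag{10}$$

*Proof* We group the steps into phases. In phase $j$ the iterates move along a segment, at the end of which the $j$th coordinate vanishes.

*Step 1: the phases.* For $s\in[0,1]$, let
$$Q(s):=1-\gamma s+\frac\gamma2s^2,\qquad\psi(s):=\frac{1+\kappa s}{Q(s)}.$$
The function $Q$ decreases from $1$ to $(1+\kappa)/2$, so $s\psi(s)$ increases from $0$ to $2$.

Put $\varepsilon=\ell^{-1/2}$, $k_1=0$, $\tau_1=H$ and $\rho_1=1$. Suppose that $k_j<K$, $\tau_j\ge H$ and $\rho_j$ are defined. Let $k_{j+1}$ be the first $k\in\{k_j+1,\dots,K\}$ with $t_k-t_{k_j}\ge\varepsilon\tau_j$, or $K$ if there is none. Then
$$T_j:=t_{k_{j+1}}-t_{k_j}\le\varepsilon\tau_j+H\le2\tau_j .$$
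Choose $s_j\in\,]0,1]$ with $s_j\psi(s_j)=T_j/\tau_j$, and set
$$\tau_{j+1}:=\psi(s_j)\tau_j,\qquad\rho_{j+1}:=\frac{\rho_j}{1+\kappa s_j}.$$
These definitions give
$$T_j=s_j\tau_{j+1},\qquad\tau_j\rho_j=Q(s_j)\tau_{j+1}\rho_{j+1}, \tag{11}$$
$$\tau_{j+1}-\tau_j=T_j\,\frac{1-\gamma s_j/2}{1+\kappa s_j}\in[T_j/2,\,T_j]. \tag{12}$$
In particular, $t_{k_j}/2\le\tau_j\le t_{k_j}$.

Let $n$ be the index with $k_n=K$. For $j\le n-2$ we have $T_j\ge\varepsilon\tau_j$, and hence $\tau_{j+1}\ge(1+\varepsilon/2)\tau_j$. Since $\log(1+\varepsilon/2)\ge\varepsilon/3$,
$$n\le2+\frac3\varepsilon\log\Lambda_K=2+3(\ell-1)\sqrt\ell\le3\ell^{3/2}.$$

*Step 2: the size of $\rho_j$.* We have $\rho_{j+1}\tau_{j+1}^\kappa=e^{-\phi(s_j)}\rho_j\tau_j^\kappa$, where
$$\phi(s):=\kappa\log Q(s)+\gamma\log(1+\kappa s).$$
Here $\phi(0)=0$ and
$$\phi'(s)=\frac{\kappa\gamma(1+\kappa)s^2}{2Q(s)(1+\kappa s)}\le\kappa\gamma s^2\le\frac{s^2}4,$$
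so $\phi(s)\le s^3/12$.

By Step 1, $s_j\le\varepsilon+H/\tau_{j+1}$ and $s_j\le2(\tau_{j+1}-\tau_j)/\tau_{j+1}$. Bounding $s_j^2$ by the first inequality and $s_j$ by the second gives
$$\sum_js_j^3\le4\int_H^{\tau_n}\Big(\frac{\varepsilon^2}t+\frac{H^2}{t^3}\Big)dt\le4\varepsilon^2\log\Lambda_K+2\le6 .$$
Consequently,
$$\rho_j\ge e^{-1/2}(H/\tau_j)^\kappa,\qquad1\le j\le n. \tag{13}$$

*Step 3: the function and the path.* Define
$$\sigma_j:=\frac{\rho_{j+1}}{\tau_{j+1}}\quad(j<n),\qquad\sigma_n:=\frac{\gamma\rho_n}{2\tau_n},\qquad\sigma_{n+1}:=0 .$$
This sequence is strictly decreasing. Put $\alpha_j:=\sqrt{\sigma_j-\sigma_{j+1}}$ and $g_j:=\sum_{i\ge j}\alpha_ie_i$, where $(e_i)$ is the canonical basis. Then
$$\langle g_i,g_j\rangle=\min\{\sigma_i,\sigma_j\}. \tag{14}$$

Starting from $p_n:=(2\tau_n/\gamma)g_n$, define for $j=n-1,\dots,1$
$$z_j:=\frac\gamma{\tau_{j+1}}p_{j+1}-g_j,\qquad p_j:=p_{j+1}-T_jz_j=(1-\gamma s_j)p_{j+1}+T_jg_j. \tag{15}$$
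Each $p_j$ is a nonnegative combination of $g_j,\dots,g_n$. Thus its coordinates are nonnegative, and those of index less than $j$ vanish. We claim that
$$\langle g_j,p_j\rangle=\rho_j,\qquad\|p_j\|^2=\frac2\gamma\tau_j\rho_j. \tag{16}$$

For $j=n$ this follows from the definitions. Assume (16) for $j+1$. Since the $j$th coordinate of $p_{j+1}$ vanishes, $\langle g_j,p_{j+1}\rangle=\rho_{j+1}=\tau_{j+1}\sigma_j$. Hence
$$\langle g_j,z_j\rangle=-\kappa\sigma_j,\qquad\|z_j\|^2=2\gamma\sigma_j-2\gamma\sigma_j+\sigma_j=\sigma_j,\qquad\langle p_{j+1},z_j\rangle=\rho_{j+1}. \tag{17}$$
For $x=p_{j+1}-s\tau_{j+1}z_j$ with $0\le s\le s_j$, these identities yield
$$\langle g_j,x\rangle=(1+\kappa s)\rho_{j+1},\qquad\|x\|^2=Q(s)\|p_{j+1}\|^2. \tag{18}$$
Taking $s=s_j$ and using (11) proves (16) for $j$.

*Step 4: the iterates.* For $k_j\le k\le k_{j+1}$, let
$$x^k:=p_j+(t_k-t_{k_j})z_j\in[p_j,p_{j+1}].$$
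The inequality $f\ge\langle g_j,\cdot\rangle$ holds everywhere, with equality on this segment. So $g_j$ is a subgradient of $f$ at every point of the segment.

Put $w^0:=g_1$, and $w^{k+1}:=g_j$ for $k_j\le k<k_{j+1}$. For such $k$ we have $v^k=h_kz_j$, and (17) gives (9). The values of $f(x^0)$ and $\|x^0\|$ follow from (16).

Finally, let $k_j\le k\le k_{j+1}$. Then $\tau_j\le t_k\le2\tau_{j+1}$, so (13), (16) and (18) give
$$f(x^k)\ge\rho_{j+1}\ge\frac{\rho_j}2\ge\frac{e^{-1/2}}2\Lambda_k^{-\kappa},$$
$$\frac{\|x^k\|^2}{\|x^0\|^2}\ge\frac{\tau_{j+1}\rho_{j+1}}{2H}\ge\frac{e^{-1/2}}2\Big(\frac{\tau_{j+1}}H\Big)^\gamma\ge\frac{e^{-1/2}}4\Lambda_k^\gamma .$$
This proves (10). □

The next corollary will show that nonsmoothness is not the cause of the slow decrease.

**Corollary 3.1** *In Theorem 3.2, let $\tilde f$ be the Moreau envelope of $f$ with parameter $\eta:=\frac12\min_{k<K}h_k$, and put $\tilde x^k:=x^k+\eta w^k$. Then, for $k<K$,*
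$$\frac\kappa{h_k}\|\tilde x^{k+1}-\tilde x^k\|^2\le\tilde f(\tilde x^k)-\tilde f(\tilde x^{k+1}),\qquad h_k\|\nabla\tilde f(\tilde x^{k+1})\|\le\|\tilde x^{k+1}-\tilde x^k\| .$$
*Moreover, $\min\tilde f=\tilde f(0)=0$, $\tilde f(\tilde x^0)\le5/4$, $\|\tilde x^0\|\le2\|x^0\|$, and $\tilde f(\tilde x^k)\ge\frac14\Lambda_k^{-\kappa}$ for $k\le K$.*

*Proof* Since $w^k\in\partial f(x^k)$, the proximal point of $\tilde x^k$ is $x^k$. Thus
$$\nabla\tilde f(\tilde x^k)=w^k,\qquad\tilde f(\tilde x^k)=f(x^k)+\frac\eta2\|w^k\|^2 .$$
For $k_j\le k<k_{j+1}$, the vector $d:=w^k-w^{k+1}$ is either $0$ or $\alpha_{j-1}e_{j-1}$. It is therefore orthogonal to $w^{k+1}$ and to $v^k$, and
$$\|\tilde x^{k+1}-\tilde x^k\|^2=\|v^k\|^2+\eta^2\|d\|^2,\qquad\tilde f(\tilde x^k)-\tilde f(\tilde x^{k+1})=\Delta_k+\frac\eta2\|d\|^2 .$$
The two inequalities follow from (9) and $\kappa\eta/h_k\le1/2$. The remaining claims follow from (10), $\eta\le H/2$ and $\|w^0\|^2=\sigma_1\le1/H$. □

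In infinite dimension, one function serves for all horizons.

**Corollary 3.2** *Suppose that $\sum_k\lambda_k=+\infty$. On the Hilbert space $\ell^2(\mathbb N)$ there exist a Lipschitz function $f(x)=\sum_i\alpha_i|x_i|$, with all $\alpha_i>0$, and an infinite sequence with $f(x^0)=1$ and $\|x^0\|^2=2H/\gamma$ that satisfies (9) and (10) for every $k$.*

*Proof* Run Step 1 indefinitely with $\varepsilon=0$, so that each phase is a single step. Then $\sum_js_j^3\le2$, and (13) holds for all $j$. Also $\tau_j\to\infty$, $s_j\to0$ and $R_j^2:=2\tau_j\rho_j/\gamma\to\infty$.

Put $\sigma_j=\rho_{j+1}/\tau_{j+1}$ for all $j$, and define $\alpha_j,g_j$ as before. Since $\sigma_j\to0$, identity (14) holds and $f$ is Lipschitz.

For $l\ge m$, the vector $\rho_mg_l/\sigma_l$ has inner product $\rho_m$ with $g_m$. Its squared norm $\rho_m^2/\sigma_l$ tends to infinity with $l$. For $l=m$ it equals $(1+\kappa s_m)\psi(s_m)\tau_m\rho_m$, which is less than $R_m^2$ when $m$ is large. Hence, for large $m$, some convex combination $p_m^{(m)}$ of two such vectors satisfies (16).

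Recursion (15) then gives vectors $p_j^{(m)}$, $j\le m$, that satisfy (16). For $m'>m$, the inequality $0\le1-\gamma s\le Q(s)$ and (11) yield
$$\|p_j^{(m)}-p_j^{(m')}\|\le2R_m\prod_{i=j}^{m-1}Q(s_i)=\frac{2R_j^2}{R_m}.$$
Thus $p_j^{(m)}$ converges as $m\to\infty$. The limits satisfy (15) and (16), and their coordinates have the same sign and support properties. Step 4 now applies unchanged. □

## 4 Variational Rationality and Asymmetric Costs to Change

In the variational rationality model used in [1], $f$ measures dissatisfaction and $q(x,y)$ is the cost of being able to move from $x$ to $y$. The function of Theorem 3.2 describes an agent with several separate needs. The agent satisfies them one after another, while the distance to the tension-free position grows.

One may suspect that this happens only because the agent accepts merely worthwhile changes. It also happens when every change is the unique optimal one. It suffices that certain directions, which play the role of habits, be cheap.

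We call $N$ an asymmetric norm if it is sublinear and positive away from the origin; the equality $N(-v)=N(v)$ is not required.

**Theorem 4.1** *Let $\kappa=\beta_1/\beta_2<1$, $K\ge1$ and $\ell=1+\log\Lambda_K$. There exist $n\le3\ell^{3/2}$, a weighted $\ell^1$ norm $f$ on $\mathbb R^n$, an asymmetric norm $N$ and a point $x^0$ with the following properties.*

(i) *The quasi-distance $q(x,y)=N(y-x)$ satisfies Assumption 3.1.*

(ii) *$f(x^0)=1$ and $\|x^0\|^2\le4\tilde\lambda/(\beta_1^2(1-\kappa))$.*

(iii) *The first $K$ steps of Method 3.4 are uniquely determined, and $f(x^k)\ge\frac17\Lambda_k^{-\kappa}$ for $0\le k\le K$.*

*Proof* Apply Theorem 3.2 with the slightly larger exponent $\kappa':=\kappa+(1-\kappa)/(2\ell)$ and with $\nu:=\kappa'/\beta_1^2$. We keep the notation of its proof. Property (ii) follows from $1-\kappa'\ge(1-\kappa)/2$. Since $(\kappa'-\kappa)\log\Lambda_K\le1/2$,
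$$f(x^k)\ge\tfrac14e^{-1/2}\Lambda_k^{-\kappa}\ge\tfrac17\Lambda_k^{-\kappa}.$$

It remains to construct $N$. We first show that
$$-\langle g_j,z_i\rangle\le\kappa'\min\{\sigma_i,\sigma_j\},\qquad1\le i,j<n. \tag{19}$$
If $j\le i$, then $\langle g_j,z_i\rangle=\langle g_i,z_i\rangle=-\kappa'\sigma_i$, because the coordinates of $z_i$ of index less than $i$ vanish. If $j>i$, then (14) gives, for every $l$,
$$\frac{\langle g_j,g_l\rangle}{\sigma_j}=\min\Big\{1,\frac{\sigma_l}{\sigma_j}\Big\}\ge\frac{\langle g_i,g_l\rangle}{\sigma_i}.$$
As $p_{i+1}$ is a nonnegative combination of the $g_l$,
$$\frac{\langle g_j,p_{i+1}\rangle}{\sigma_j}\ge\frac{\langle g_i,p_{i+1}\rangle}{\sigma_i}=\tau_{i+1}.$$
By (15), $\langle g_j,z_i\rangle\ge(1-\kappa')\sigma_j-\sigma_j=-\kappa'\sigma_j$. This proves (19).

Put $\zeta_i:=z_i/(\beta_1\sqrt{\sigma_i})$, so that $\|\zeta_i\|=1/\beta_1$. Let $N$ be the gauge of the compact convex set
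$$\mathcal B:=\operatorname{conv}\big(\{v:\|v\|\le1/\beta_2\}\cup\{\zeta_1,\dots,\zeta_{n-1}\}\big).$$
This set lies between the Euclidean balls of radii $1/\beta_2$ and $1/\beta_1$. Hence (i) holds and $N(\zeta_i)=1$.

Fix $j<n$ and put $m_j:=\kappa'\sqrt{\sigma_j}/\beta_1=-\langle g_j,\zeta_j\rangle$. The numbers $\sigma_i$ are distinct, so (19) gives $-\langle g_j,\zeta_i\rangle<m_j$ for $i\ne j$. On the ball of radius $1/\beta_2$ we have $-\langle g_j,\cdot\rangle\le\sqrt{\sigma_j}/\beta_2<m_j$, because $\kappa'>\kappa$. Thus $\zeta_j$ is the unique maximizer of $-\langle g_j,\cdot\rangle$ on $\mathcal B$.

Let $k_j\le k<k_{j+1}$. For every $v$,
$$\begin{aligned}
f(x^k+v)+\frac{N(v)^2}{2\lambda_k}&\ge\langle g_j,x^k\rangle+\langle g_j,v\rangle+\frac{N(v)^2}{2\lambda_k}\\
&\ge\langle g_j,x^k\rangle-m_jN(v)+\frac{N(v)^2}{2\lambda_k}\\
&\ge\langle g_j,x^k\rangle-\frac{\lambda_km_j^2}2 .
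\end{aligned}$$
The last two inequalities are both equalities exactly when $v=\lambda_km_j\zeta_j=h_kz_j=v^k$. For this $v$, the first is an equality as well. Therefore $x^{k+1}$ is the unique solution of the proximal subproblem. □

For $\beta_2>3\beta_1$, no family of symmetric norms can replace those of Theorem 4.1. This follows from the next estimate. Its proof adapts the argument of DeVore and Temlyakov [18] for greedy approximation; see also [9]. We include it only for comparison.

**Proposition 4.1** *If $q(x,y)=N(y-x)$ for a norm $N$, then Method 3.4 satisfies*
$$f(x^k)^3\le\frac{f(x^0)^2\,q^2(x^0,x^*)}{2L(k)},\qquad k\ge1.$$

*Proof* Put $r_k=f(x^k)$, $d_k=N(v^k)$ and $A_k=q(x^0,x^*)+\sum_{j<k}d_j$. Symmetry of $N$ gives $N(x^*-x^k)\le A_k$.

By optimality, $-(d_k/\lambda_k)\xi\in\partial f(x^{k+1})$ for some $\xi\in\partial N(v^k)$. This $\xi$ satisfies $\langle\xi,\cdot\rangle\le N$ and $\langle\xi,v^k\rangle=d_k$. The subgradient inequality, evaluated at $x^k$ and at $x^*$, gives
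$$\lambda_k\Delta_k\ge d_k^2,\qquad\lambda_kr_{k+1}\le d_k\langle\xi,x^*-x^k-v^k\rangle\le d_kA_k .$$
Hence $A_k\Delta_k\ge d_kr_{k+1}$, that is, $r_{k+1}A_{k+1}\le r_kA_k$. Also $2\lambda_kr_{k+1}\le A_{k+1}^2-A_k^2$, and summation gives $2L(k)r_k\le A_k^2$. Therefore $2L(k)r_k^3\le(r_kA_k)^2\le(r_0A_0)^2$. □

Symmetry was used once, to bound the cost of undoing the past changes by the cost already paid for them.

## 5 Comparison of the Uniform Speeds of Convergence

Fix one of the four methods, its constants and the parameters $0<\lambda_k\le\tilde\lambda$. Let
$$W(K):=\sup\ \frac{f(x^K)-\min f}{f(x^0)-\min f+\|x^0-x^*\|^2/\tilde\lambda}.$$
The supremum is over all dimensions, all proper lower semicontinuous convex $f$ with a minimizer $x^*$, all $q$ satisfying Assumption 3.1, and all runs $x^0,\dots,x^K$ with $x^0\in\operatorname{dom}f\setminus\{x^*\}$.

**MAIN RESULT.** *Let $\kappa$ equal*
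$$\beta_1\sqrt{ab},\qquad\beta_1a/b',\qquad\sqrt{1-\delta^2},\qquad\beta_1/\beta_2$$
*for Methods 3.1, 3.2, 3.3 and 3.4, respectively, and assume that $\kappa<1$. There are $c,C>0$, depending only on the constants of the method and on $\beta_1,\beta_2$, such that*
$$c\,\Lambda_K^{-\kappa}\le W(K)\le C\,\Lambda_K^{-\kappa},\qquad K\ge1 .$$
*The lower bound holds already for weighted $\ell^1$ norms in dimension at most $3(1+\log\Lambda_K)^{3/2}$. For Methods 3.1 and 3.2 with $\lambda_k\ge\bar\lambda>0$, it also holds for convex functions with a $2/(\nu\bar\lambda)$-Lipschitz gradient.*

*Proof* Lemma 3.1 and Theorem 3.1 give the upper bound with $C=\max\{\kappa/(2\nu),\,3/(1-\kappa)\}$. For the lower bound there are two cases.

*Case I: Methods 3.1–3.3.* Take the run of Theorem 3.2 and $q(x,y)=\beta_1\|x-y\|$. With the values of $\kappa$ and $\nu$ in the table, (9) shows that the conditions of Method 3.1, those of Method 3.2, and (5) hold with equality. The denominator in $W(K)$ equals $1+2\nu/(1-\kappa)$, so (10) gives the lower bound.

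For the smooth statement, the two inequalities of Corollary 3.1 are the conditions of Method 3.2 for this $q$, and they imply those of Method 3.1. The denominator grows by a factor of at most $4$, and $1/\eta\le2/(\nu\bar\lambda)$.

*Case II: Method 3.4.* Apply Theorem 4.1. □

Three consequences bear on the discussion in [1, Sect. 5].

(i) The primal method with constants $(a,b')$ and the dual method with constants $(a,a/b'^2)$ have the same worst-case order, and the same run realizes it. In the uniform sense, dual descent has no advantage in order on convex functions.

(ii) The constants $a$ and $b$ enter the exponent only through their product. Strengthening the worthwhile-to-change condition raises the exponent exactly as much as strengthening the stopping rule by the same factor.

(iii) If $\beta_2>3\beta_1$, the worst-case exponent of the proximal method is $\beta_1/\beta_2<1/3$ over asymmetric norms, and it is at least $1/3$ over norms.

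These lower bounds are compatible with [1, Theorem 3.3]. A weighted $\ell^1$ norm on $\mathbb R^n$ has Łojasiewicz exponent $0$, since its subgradients away from the origin have norm at least $\min_i\alpha_i$. So Method 3.1 with $\lambda_k\ge\bar\lambda>0$ reaches the minimizer in finitely many steps. Nevertheless, with constant parameters and at most $n$ variables, the slow regime can last for about $\exp((n/3)^{2/3}-1)$ steps.

## 6 Conclusions

For convex functions with a minimizer and bounded step parameters, the exact dimension-free exponent is $\beta_1\sqrt{ab}$ for dual descent and $\beta_1/\beta_2$ for the proximal method with a quasi-distance, whenever these numbers are less than one. In finite dimension the extremal function depends on the horizon. In $\ell^2(\mathbb N)$, a single function attains the dual descent rate at every step.

We have not optimized the multiplicative constants, and we do not know whether the dimension $O(\log^{3/2}K)$ can be reduced. It would also be interesting to find the exact exponent of the proximal method when both the distortion $\beta_2/\beta_1$ and the asymmetry $\sup_{v\ne0}N(-v)/N(v)$ are prescribed.

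## References

1. Bento, G.C., Cruz Neto, J.X., Soubeyran, A., Sousa Júnior, V.L.: Dual descent methods as tension reduction systems. J. Optim. Theory Appl. **171**, 209–227 (2016)
2. Alaa, N.E., Pierre, M.: Convergence to equilibrium for discretized gradient-like systems with analytic features. IMA J. Numer. Anal. **33**, 1291–1321 (2013)
3. Attouch, H., Bolte, J., Svaiter, B.F.: Convergence of descent methods for semi-algebraic and tame problems. Math. Program. **137**, 91–129 (2013)
4. Moreno, F.G., Oliveira, P.R., Soubeyran, A.: A proximal algorithm with quasi distance. Application to habit's formation. Optimization **61**, 1383–1403 (2012)
5. Güler, O.: On the convergence of the proximal point algorithm for convex minimization. SIAM J. Control Optim. **29**, 403–419 (1991)
6. Frankel, P., Garrigos, G., Peypouquet, J.: Splitting methods with variable metric for Kurdyka–Łojasiewicz functions and general convergence rates. J. Optim. Theory Appl. **165**, 874–900 (2015)
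7. Bento, G.C., Mordukhovich, B.S., Mota, T.S., Nesterov, Yu.: Convergence of descent optimization algorithms under Polyak–Łojasiewicz–Kurdyka conditions. arXiv:2407.00812
8. Bolte, J., Nguyen, T.P., Peypouquet, J., Suter, B.W.: From error bounds to the complexity of first-order descent methods for convex functions. Math. Program. **165**, 471–507 (2017)
9. Richtárik, P., Qian, X.: Broximal gradient descent in general norms: convergence without Fejér monotonicity. arXiv:2611.24645
10. Vernimmen, P., Glineur, F.: Worst-case convergence analysis of relatively inexact gradient descent on smooth convex functions. arXiv:2506.17145
11. Rockafellar, R.T.: Monotone operators and the proximal point algorithm. SIAM J. Control Optim. **14**, 877–898 (1976)
12. Solodov, M.V., Svaiter, B.F.: A hybrid projection-proximal point algorithm. J. Convex Anal. **6**, 59–70 (1999)
13. Temlyakov, V.N.: Weak greedy algorithms. Adv. Comput. Math. **12**, 213–227 (2000)
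14. Livshitz, E.D., Temlyakov, V.N.: Two lower estimates in greedy approximation. Constr. Approx. **19**, 509–523 (2003)
15. Klusowski, J.M., Siegel, J.W.: Sharp convergence rates for matching pursuit. arXiv:2307.07679
16. Bauschke, H.H., Combettes, P.L.: Convex Analysis and Monotone Operator Theory in Hilbert Spaces, 2nd edn. Springer, Cham (2017)
17. Ambrosio, L., Gigli, N., Savaré, G.: Gradient Flows in Metric Spaces and in the Space of Probability Measures, 2nd edn. Birkhäuser, Basel (2008)
18. DeVore, R.A., Temlyakov, V.N.: Some remarks on greedy algorithms. Adv. Comput. Math. **5**, 173–187 (1996)
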